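# Orthogonality by Exchange: Treatment Effect Inference That Adapts to Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning estimates a treatment effect at the $\sqrt n$ rate when the nuisance functions are learned at the $n^{-1/4}$ rate. Higher-order orthogonal moments tolerate slower learning, but they must be matched to the distribution of the treatment noise, which is rarely known. We show that, in partially linear regression with independent treatment noise, one procedure adapts to all noise distributions at once. It adds a synthetic copy of the first-stage error to the data, and exchangeability then cancels the real error exactly. The resulting confidence set is valid in finite samples. For every sub-exponential noise law, its radius is bounded by the minimax risk of an oracle who knows that law and faces a first-stage error four times as large, up to logarithms at any fixed first-stage accuracy. This holds for constant effects and for the average of heterogeneous effects. For constant effects, any polynomial first-stage rate gives $\sqrt n$ inference under any non-Gaussian noise, and no rate is needed if the tails are also lighter than Poisson. For noise bounded by $L$ with variance $\sigma^2$, a uniform first-stage error below $\sigma^2/L$ suffices, and this threshold is sharp.

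## 1 Introduction

A firm that wants to learn how demand responds to price must adjust for the many covariates that drive both. Machine learning can make this adjustment, but its errors pass into the estimated treatment effect. The basic theoretical question is how large those errors may be before accurate inference becomes impossible.

The standard setting for this question is partially linear regression (PLR),
$$Y=\theta_0T+f_0(X)+\epsilon,\qquad T=g_0(X)+\eta .$$
Chernozhukov et al. [6] showed that Neyman-orthogonal moments tolerate first-stage errors of order $o(n^{-1/4})$. Mackey, Syrgkanis and Zadik [11] found that the law $P$ of the treatment noise $\eta$ matters. Second-order orthogonal moments, which tolerate $o(n^{-1/6})$, exist exactly when $P$ is not Gaussian.

The closest subsequent work is that of Jin, Mackey and Syrgkanis [10], in the structure-agnostic framework of [1]. They proved that double machine learning is essentially optimal for Gaussian noise and for binary treatments. For sub-Gaussian $\eta$ independent of $X$, they obtained $k$-th order robustness whenever the $(k+1)$-st cumulant of $P$ is nonzero. If the likelihood is known, moments orthogonal to any order can be built by projection, as reviewed by Bonhomme, Jochmans and Weidner [4].

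These higher-order methods all require knowledge about $P$, such as its likelihood or the order of a nonzero cumulant. They also leave open whether any feasible method attains the best accuracy that a given $P$ allows. The obstacle is that the treatment residuals reveal only the convolution of $P$ with the law of the first-stage error. An estimate of $P$ is therefore contaminated by the error that it is meant to remove.

We show that $P$ need not be estimated. We construct a conditional moment that does not involve $P$ and has exactly zero bias. Inverting it gives a confidence set with finite-sample coverage (Theorem 2). Our main result (Theorem 3) bounds the radius of this set, law by law, by the minimax risk of an oracle who is told $P$.

We then work out what the procedure requires for $\sqrt n$ inference on a constant effect. In the table, $h\le b$ are bounds on the uniform errors of the treatment and outcome regressions.

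| Noise law | Sufficient first-stage accuracy | Sharpness |
|---|---|---|
| Any | $bh=O(n^{-1/2})$ | Necessary for Gaussian noise, up to a logarithm |
| Any non-Gaussian | $h=O(n^{-c})$ for some $c>0$ | Necessary for some laws |
| Non-Gaussian, lighter than Poisson tails | $h$ below a constant | Fails for Poisson tails |
| Bounded by $L$, variance at least $\sigma^2$ | $h<\sigma^2/L$ | Exact when $L^2/\sigma^2$ is an integer |

In the last three rows the outcome regression need not be consistent. For the average of heterogeneous effects the barrier is wider: it also contains gamma and Laplace noise.

Several ingredients have precedents. The exchange identity is related to the cross-relation method for blind channel identification [18] and to Noisier2Noise denoising [15]. The test is multiscale in the sense of [8]. The lower bounds combine the modulus of continuity of [7] with randomly drawn rough nuisance functions, as in [16, 1, 10].

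That zeros of a transform yield moments free of a location parameter is classical; see [13]. We also recall an unpublished online manuscript on "contour instruments", for which we cannot give a precise reference. As we remember it, it integrates around such zeros to obtain a $\sqrt n$-consistent PLR estimate under a cumulant condition and a small fixed first-stage error. We claim no priority for that device or that conclusion. Our procedure does not locate zeros, and we use them only to evaluate its radius.

**Notational conventions.** We write $\|A\|_r$ for the $L^r$ norm and $\|A\|_{\psi_j}=\inf\{c:\mathbb E e^{|A/c|^j}\le2\}$ for $j=1,2$. Then $\|A\|_{\psi_1}\le\frac54\|A\|_{\psi_2}$. We set $M_A(z)=\mathbb Ee^{zA}$ and $M=M_\eta$. The letters $C,c$ denote positive constants that may change from line to line, and $\mathbb E_n$ denotes a sample average.

## 2 Estimation with Nuisance Functions and Exchangeability

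**Definition 1 (PLR with independent treatment noise).** The observation $(X,T,Y)$ satisfies
$$Y=\theta_0(X)T+f_0(X)+\epsilon,\quad \mathbb E[\epsilon\mid X,T]=0,\qquad T=g_0(X)+\eta,$$
where $\eta$ is independent of $X$ and has an unknown, non-degenerate, mean-zero law $P$. The target is $\tau_0=\mathbb E\theta_0(X)$. In the *constant model*, $\theta_0\equiv\tau_0$. In the *heterogeneous model*, $\theta_0$ is an unknown function.

We use two stages.

1. *First stage.* On an auxiliary sample, form any estimates $\hat g$ of $g_0$ and $\hat q$ of $q_0=\theta_0g_0+f_0$. We condition on this sample throughout.
2. *Second stage.* On $n$ independent observations, compute $R=T-\hat g(X)$ and $V=Y-\hat q(X)$, and base inference on these residuals.

Put $\theta=\theta_0(X)$, $\delta=g_0(X)-\hat g(X)$ and $w=q_0(X)-\hat q(X)$. Then
$$R=\eta+\delta,\qquad V=\theta\eta+w+\epsilon,$$
and $(\theta,\delta,w)$ is independent of $\eta$.

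Fix $r\in[1,\infty]$ and let
$$\mathcal B(x)=\{A:\|A\|_r\le x,\ \|A\|_{\psi_2}\le1\}.$$
We write $k\mathcal B(x)$ for its dilation by $k$. The set $\mathcal B(x)$ is convex and closed under multiplication by variables bounded by one. For $x\le\frac12$ it contains every variable bounded by $x$.

**Assumption 1.** For known $0<h\le b\le\frac12$:

1. ***Accuracy of First Stage.*** $\delta\in\mathcal B(h)$ and $w\in\mathcal B(b)$.
2. ***Scale.*** $|\theta|\le1$ and $\|\epsilon\|_{\psi_1}\le1$. In the heterogeneous model, also $\|\eta\|_{\psi_1}\le1$.

Other known scale bounds reduce to these by changing the units of $T$ and $Y$. The constant model places no tail condition on $P$.

*Main Question.* Can a procedure that does not know $P$ do as well, for every $P$, as the best procedure designed for that $P$?

### 2.1 Orthogonality by Exchange

Let $(\theta_j,\delta_j,w_j)$, $j=1,2$, be independent copies of $(\theta,\delta,w)$, independent of the data. Define
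$$(t,d,u)=\begin{cases}(\tau_0,\ \delta_1,\ w_1-\tau_0\delta_1)&\text{in the constant model},\\ (\theta_1,\ \delta_1+\delta_2,\ w_1-\theta_1\delta_2)&\text{in the heterogeneous model.}\end{cases}\tag{1}$$

**Lemma 1 (Exchange identity).** Under Assumption 1, $\mathbb E[V-tR-u\mid R+d]=0$.

*Proof.* In the two models, $V-tR-u-\epsilon$ equals, respectively,
$$(w-w_1)+\tau_0(\delta_1-\delta)\qquad\text{and}\qquad(\theta-\theta_1)\eta+(w-w_1)+\theta_1(\delta_2-\delta).$$
Each summand changes sign when two of the triples are exchanged. That exchange preserves the joint law of $\eta$ and the triples, and it leaves $R+d$ unchanged. Hence each summand has conditional mean zero. So does $\epsilon$, by Definition 1. ∎

The identity holds for errors of any size and does not involve $P$. Its only unknown is the law of $(t,d,u)$, and we search over that law.

**Definition 2 (Candidates).** A *candidate* is a law $\Lambda$ for a triple $(t,d,u)$, independent of the data, with $|t|\le1$ and $u\in2\mathcal B(b)$. In the constant model, $t$ must be nonrandom and $d\in\mathcal B(h)$. In the heterogeneous model, $d\in2\mathcal B(h)$.

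The law of (1) is a candidate, and it has $\mathbb Et=\tau_0$. For a candidate $\Lambda$ and an interval $I\subseteq\mathbb R$, let
$$D_n(I)=\frac1n\sum_{i=1}^n\mathbb E_\Lambda\big[(V_i-tR_i-u)\mathbf 1\{R_i+d\in I\}\big],\qquad Q_n(I)=\frac1n\sum_{i=1}^n{\Pr}_\Lambda(R_i+d\in I).$$
For a level $\alpha\in(0,1)$, set
$$a=e^4/\alpha,\qquad \ell=\log(an),\qquad\lambda=\ell^4/n,\qquad \gamma(x)=\Big(\frac{x\log^4(a/x)}n+\lambda^2\Big)^{1/2}.$$

**Definition 3 (Exchange confidence set).** A candidate is *accepted* if $|D_n(I)|\le K\gamma(Q_n(I))$ for all intervals $I$, where $K$ is the universal constant fixed in Appendix A. The confidence set and its radius are
$$\mathcal C_n=\{\mathbb E_\Lambda t:\Lambda\text{ is accepted}\},\qquad \Delta_n=\sup_{\tau\in\mathcal C_n}|\tau-\tau_0|.$$

The function $\gamma$ is concave and the norm constraints are linear in $\Lambda$. Deciding whether $\tau\in\mathcal C_n$ is therefore a convex feasibility problem in $\Lambda$.

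## 3 Validity and Adaptation to the Noise Law

We first establish coverage. The proof is in Appendix A.

**Theorem 2 (Validity).** Under Assumption 1, for every $n$ there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\tau_0\in\mathcal C_n$.

All bounds on $\Delta_n$ below hold on this same event. They also bound the error of any point estimate chosen from $\mathcal C_n$.

**Definition 4 (Oracle risk).** Fix $P$, $\hat g$, $\hat q$ and one of the two models, and let $X$ be uniform on $[0,1]$. Consider all data distributions with noise law $P$ that satisfy Assumption 1. Let $\mathfrak M_m(P)$ be the infimum of those $\rho$ for which some estimator, based on $m$ observations of $(X,T,Y)$, satisfies $\Pr(|\hat\tau-\tau_0|\le\rho)\ge\frac34$ under all of these distributions. The estimator may depend on $P$. Define $\mathfrak M_m^+(P)$ in the same way, with $\delta\in4\mathcal B(h)$.

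Our main theorem is proved in Appendix B.

**Theorem 3 (Main Theorem).** There is a universal constant $C$ with the following property. In either model, under Assumption 1, for every $r\in[1,\infty]$, every $n$ and every $P$ with $\|\eta\|_{\psi_1}\le1$, on $\mathcal E$,
$$\Delta_n\le C\Big(1+\sqrt{\frac{m\,\ell^7}{nh}}\Big)\,\mathfrak M_m^+(P)\qquad\text{for all }m\ge1.$$

Thus $n$ observations without knowledge of $P$ do as well, up to a constant, as $nh/\ell^7$ observations in the oracle's problem. The bound is uniform in $P$, so it covers laws that approach a Gaussian as $n$ grows. The proof never computes the oracle risk. It shows that any accepted candidate with the wrong mean, when subtracted from the truth, is itself a hard instance for the oracle.

For a fixed law and uniform first-stage errors, the factor $h^{-1/2}$ does not affect the exponent of the rate. The proof is in Appendix G.

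**Corollary 4.** Let $r=\infty$ and fix $P$ with $\|\eta\|_{\psi_1}\le1$. For every $\nu>0$ there is $C=C(P,\alpha,\nu)$ such that, in either model and for all $n,h,b$, we have $\Delta_n\le Cn^\nu\,\mathfrak M_n^+(P)$ on $\mathcal E$.

**Remark.** Take $b=\frac12$. The sets $\mathcal C_n$ increase with $h$, so the closures of the nonempty ones share a point. That point is an estimate that does not use $h$, and it obeys our bounds for every $h$ at which Assumption 1 holds.

**Remark.** The second stage uses only $(R,V)$. The upper bounds therefore remain true if some coordinates of $X$ are unobserved confounders, provided their contribution is counted in $\delta$ and $w$.

## 4 First-Stage Requirements for Partially Linear Regression

Assumption 1 remains in force. Except in Section 4.3, we consider the constant model.

### 4.1 Limitations: Gaussian and Poisson Barriers

The first part of the next theorem is a version of the Gaussian barrier of [10], included for completeness. The second shows that non-Gaussianity alone does not remove the need for a polynomial rate. Both are proved in Appendix C.

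**Theorem 5.** Let $r=\infty$.

1. If $P$ is Gaussian with $\|\eta\|_{\psi_1}\le1$, then $\mathfrak M_n(P)\ge c\,bh/\log(en)$.
2. Let $\eta=v(G+\Pi-1)$, where $G\sim N(0,1)$ and $\Pi\sim\mathrm{Poisson}(1)$ are independent and $0<v\le\frac14$. If $h=n^{-o(1)}$, then $\sqrt n\,\mathfrak M_n(P)\to\infty$.

### 4.2 Power: Slow Rates, No Rates and a Sharp Threshold

Call $P$ *light-tailed* if $M$ is finite on $\mathbb R$ and $\log M(x)\le e^{o(|x|)}$ as $|x|\to\infty$. Every sub-Gaussian law is light-tailed. The following result is proved in Appendix D.

**Theorem 6.** On $\mathcal E$, the following hold with constants independent of $n$ and of the nuisance functions.

1. For every $P$ and $r\ge2$, we have $\Delta_n\le C(P,\alpha)\,(n^{-1/2}+bh)$.
2. For every non-Gaussian $P$, every $k\ge1$ and $r\ge k+1$, we have $\Delta_n\le C(P,\alpha,k)\,(n^{-1/2}+bh^k)$.
3. For every light-tailed non-Gaussian $P$ there is $h_0(P)>0$ such that $\Delta_n\le C(P,\alpha)\,n^{-1/2}$ for all $r\ge1$ and $h\le h_0$. If $r=\infty$, one can take $h_0=c\,\sigma\,d_K$. Here $c$ is universal, $\sigma^2=\operatorname{Var}\eta$, and $d_K$ is the Kolmogorov distance from $P$ to $N(0,\sigma^2)$.

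The procedure is not told which case applies or which $k$ to use. Part 2 requires no moment beyond the mean. The tail condition in part 3 is best possible: the law in Theorem 5.2 has $\log M(x)=O(e^{v|x|})$ with $v$ arbitrarily small.

For bounded noise, such as the random discounts of [11], we can locate the point at which inference breaks down. The proof is in Appendix E.

**Theorem 7.** Let $r=\infty$, $b=\frac12$ and $0<\sigma\le L\le\frac12$. Let $\mathcal P$ consist of all mean-zero laws on $[-L,L]$ with variance at least $\sigma^2$.

1. If $h<\sigma^2/L$, then for all $P\in\mathcal P$ we have $\Delta_n\le C(\sigma,L,h,\alpha)\,n^{-1/2}$ on $\mathcal E$.
2. If $h\ge\sigma/\sqrt{\lfloor L^2/\sigma^2\rfloor}$, then some $P\in\mathcal P$ has $\mathfrak M_n(P)\ge c$ for all $n$, with $c$ universal.

When $L^2/\sigma^2$ is an integer, the two conditions are complementary. The minimax risk over $\mathcal P$ then jumps from order $n^{-1/2}$ to order one at $h=\sigma^2/L$.

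### 4.3 Heterogeneous Effects

For the average effect, the barrier consists of all laws for which $M'/M$ is rational. The procedure uses no estimate of $\theta_0(\cdot)$. The proof is in Appendix F.

**Theorem 8.** Consider the heterogeneous model with $r=\infty$. On $\mathcal E$, the following hold with constants depending only on $P$, $\alpha$ and $k$.

1. If $M'/M$ is not a rational function, then $\Delta_n\le C(n^{-1/2}+h^k)$ for every $k$.
2. If $M'/M=A/B$ for coprime polynomials $A,B$, then
$$c\,\Delta_n\le n^{-1/2}+\min\{h^{\deg B},\,bh^{\deg A}\}\le C\,\mathfrak M_n(P).$$

Every bounded law falls under part 1, since $M'/M$ then has distinct finite limits at $\pm\infty$. The minimum in part 2 equals $bh$ for Gaussian and centered gamma noise, and $h^2$ for Laplace noise. With $b=h$, gamma and Laplace noise therefore require the $n^{-1/4}$ rate for the average effect, although any polynomial rate suffices for a constant effect.

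### 4.4 Application to a High-dimensional Linear Treatment Model

**Corollary 9.** Let $P$ be a fixed sub-Gaussian law that is not Gaussian. Let $g_0(x)=\langle x,\beta_0\rangle$ with $\beta_0\in\mathbb R^p$ $s$-sparse. Suppose that $X$ is centered and that, for a fixed $L$ and all unit vectors $v$,
$$\|\langle X,v\rangle\|_{\psi_2}\le L,\qquad \mathbb E\langle X,v\rangle^2\ge1/L.$$
Take $r=2$, $h=h_0(P)$ and $b=\frac12$. Suppose that Assumption 1.2 holds and $w\in\mathcal B(\frac12)$. Fit $\hat g$ by the Lasso, with penalty a sufficiently large multiple of $\sqrt{\log p/n}$.

There is $c>0$ such that, if $s\le cn/\log p$ and $n,p\to\infty$, then $\tau_0\in\mathcal C_n$ and $\Delta_n\le Cn^{-1/2}$ with probability at least $1-\alpha-o(1)$.

*Proof.* Under these conditions the Lasso satisfies $\|\hat\beta-\beta_0\|_2\le C\sqrt{s\log p/n}$ with probability tending to one [3, 17]. For small $c$ this gives $\delta\in\mathcal B(h_0)$. Apply Theorems 2 and 6.3. ∎

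In comparison, [11] requires $s=o(n^{2/3}/\log p)$ for both nuisance functions. Here $f_0$ need not be sparse or linear. If $q_0(X)$ has a known sub-Gaussian bound, one can take $\hat q=0$ after rescaling $Y$.

## 5 Conclusion

With independent treatment noise, one confidence set comes close to the best robustness that each noise law allows, without knowing the law. The method has three limitations. Independence of $\eta$ and $X$ cannot simply be dropped, as the binary-treatment lower bound of [10] shows. The oracle comparison enlarges the treatment error budget by a factor of four and loses logarithms. Finally, the constants are not optimized, and we have not studied numerical performance.

## A Proof of Theorem 2

All constants in Appendices A and B are universal.

### A.1 Properties of $\gamma$

On $(0,1]$ we have $\log(a/x)\ge4$. Differentiating twice shows that $\gamma^2$ is nondecreasing and concave there, and hence so is $\gamma$. Extend $\gamma$ as a constant beyond $1$. Considering $x\ge1/n$ and $x<1/n$ separately gives
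$$\lambda^2\le\gamma(x)^2\le x\lambda+2\lambda^2.\tag{2}$$
We will also use
$$|x-y|\le C\gamma(x)\quad\Longrightarrow\quad c'\gamma(x)\le\gamma(y)\le C'\gamma(x).\tag{3}$$
Indeed, (2) gives $|x-y|\le x/2+C''\lambda$, so each of $x,y$ is at most twice the other plus $2C''\lambda$. Then (3) follows from subadditivity of $\gamma$ and $\gamma(\lambda)\le\sqrt3\,\gamma(0)$.

### A.2 A multiscale inequality

**Lemma 10.** Let $(H_i,R_i)$ be i.i.d. with $\|H\|_{\psi_1}<\infty$. With probability at least $1-\alpha/4$, for all intervals $I$,
$$|(\mathbb E_n-\mathbb E)H\mathbf 1\{R\in I\}|\le C\|H\|_{\psi_1}\gamma(\Pr(R\in I)).$$

*Proof.* Take $\|H\|_{\psi_1}=1$. By the randomized quantile transform, $R$ is a nondecreasing function of a uniform variable $Z$. So $\{R\in I\}=\{Z\in J\}$ for an interval $J$ of length $\Pr(R\in I)$.

First let $J$ be dyadic, of length $x>1/(2n)$, and put $l=\log(a/x)$. Since $\Pr(|H|>y)\le2e^{-y}$, for all $k\ge1$,
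$$\mathbb E|H|^k\mathbf 1\{Z\in J\}\le\int_0^x\log^k(2/v)\,dv\le x\,k!\,l^k.$$
Apply Bernstein's inequality [5, Thm. 2.10] to $H$, $-H$ and $|H|$, each multiplied by $\mathbf 1\{Z\in J\}$. Except with probability $e^{-2l}=(x/a)^2$, each upper deviation is at most
$$\sqrt{8xl^3/n}+2l^2/n\le Cl^2\sqrt{x/n}.$$
The total failure probability is at most $3\sum_{j\ge0}2^j4^{-j}/a^2\le\alpha/4$.

Up to endpoints, a general interval of length $x$ is a disjoint union of at most two dyadic intervals of each length in $(1/(2n),x]$ and at most two remnants. Each remnant lies in a dyadic interval $J'$ whose length is in $(1/(2n),1/n]$. The bounds for the dyadic pieces sum to at most $C\sqrt{x/n}\log^2(a/x)$. A remnant contributes at most $(\mathbb E_n+\mathbb E)|H|\mathbf 1\{Z\in J'\}\le C\ell^2/n\le C\lambda$. ∎

### A.3 Coverage

Let $U=V-\theta R=w-\theta\delta+\epsilon$, so that $\|U\|_{\psi_1}\le4$. Let $\mathcal E$ be the event that the conclusion of Lemma 10 holds for each of $H=1,U,V,R$ that has finite $\psi_1$ norm. Then $\Pr(\mathcal E)\ge1-\alpha$. From now on we work on $\mathcal E$.

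For a candidate, let $D$ and $Q$ be the population versions of $D_n$ and $Q_n$. Put $x(d)=\Pr(R\in I-d)$ for fixed $d$, so that $\mathbb E_\Lambda x(d)=Q(I)$. By Cauchy–Schwarz and concavity of $\gamma^2$,
$$\mathbb E_\Lambda\big[(1+|u|)\gamma(x(d))\big]\le C\gamma(Q(I)).$$
Apply Lemma 10 to $I-d$ for each fixed $(t,d,u)$, and average over $\Lambda$. For all candidates and all intervals, this gives
$$|Q_n(I)-Q(I)|\le C\gamma(Q(I)),\qquad |D_n(I)-D(I)|\le C(1+\|\eta\|_{\psi_1})\gamma(Q(I)).\tag{4}$$
In the constant model with $t=\tau_0$ we have $V-tR=U$, so the second bound holds without the factor involving $\eta$.

For the candidate (1), Lemma 1 gives $D\equiv0$. By (3) and (4), in either model, $|D_n(I)|\le K\gamma(Q_n(I))$ for a universal $K$. We fix this $K$. The candidate (1) is then accepted, so $\tau_0\in\mathcal C_n$. ∎

## B Proof of Theorem 3

### B.1 Subtracting a candidate from the truth

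Fix any accepted candidate. Expectations below are over a fresh observation and an independent draw from that candidate. Define
$$\theta^*=\theta-t,\quad\delta^*=\delta+d,\quad w^*=w-t\delta-u,\qquad S=\eta+\delta^*,\quad W=\theta^*\eta+w^*.\tag{5}$$
The triple $(\theta^*,\delta^*,w^*)$ is independent of $\eta$ and satisfies
$$|\theta^*|\le2,\qquad\delta^*\in3\mathcal B(h),\qquad w^*\in4\mathcal B(b),\qquad\mathbb E\theta^*=\tau_0-\mathbb E_\Lambda t.$$
To bound $\Delta_n$ it therefore suffices to bound $|\mathbb E\theta^*|$.

We have $R+d=S$ and $V-tR-u=W+\epsilon$. Hence $D(I)=\mathbb EW\mathbf 1\{S\in I\}$ and $Q(I)=\Pr(S\in I)$. Acceptance, (3) and (4) give, for all intervals $I$,
$$|\mathbb EW\mathbf 1\{S\in I\}|\le C(1+\|\eta\|_{\psi_1})\,\gamma(\Pr(S\in I)).\tag{6}$$

### B.2 A lower bound for the oracle

**Lemma 11.** Let $\|\eta\|_{\psi_1}\le1$. Let $(\theta^*,\delta^*,w^*)$ be any triple independent of $\eta$, with $|\theta^*|\le2$, $\delta^*\in\mathcal B(h)$ and $w^*\in4\mathcal B(b)$. In the constant model, let $\theta^*$ be nonrandom. Put $S=\eta+\delta^*$, $W=\theta^*\eta+w^*$, $\mu(S)=\mathbb E[W\mid S]$ and $\omega=\|\mu(S)\|_2$. Then
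$$\mathfrak M_m(P)\ge\frac{c\,|\mathbb E\theta^*|}{1+\omega\sqrt m}.$$
If only $\delta^*\in4\mathcal B(h)$, the same bound holds for $\mathfrak M^+_m(P)$.

*Proof.* We have $\|W\|_{\psi_1}\le7$. Let $s=\min\{1/28,\,1/(8\omega\sqrt m)\}$. Let $G\sim N(0,1/16)$ be independent of everything else; then $\|G\|_{\psi_1}\le\frac12$. Consider two specifications.

- In the first, $(\theta,\delta,w)=(s\theta^*,\delta^*,sw^*)$ and $\epsilon=G$.
- In the second, $(\theta,\delta,w)=(0,\delta^*,0)$ and $\epsilon=s(\tilde W-\mu(S))+G$. Here $\tilde W$ is a fresh draw from the conditional law of $W$ given $S$.

In the second, $\epsilon$ has conditional mean zero and $\|\epsilon\|_{\psi_1}\le14s+\frac12\le1$. Both specifications thus obey the required bounds, and their targets differ by $s|\mathbb E\theta^*|$.

The pair $(R,V)$ has the law of $(S,sW+G)$ in the first and of $(S,sW-s\mu(S)+G)$ in the second. Conditioning on $(S,W)$ bounds the Kullback–Leibler divergence by $8s^2\omega^2$. For $m$ observations it is at most $1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality.

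It remains to make the triple a function of $X$ without making $X$ informative. Write $(\theta^*,\delta^*,w^*)=\Phi(Z)$ with $Z$ uniform. Split $[0,1]$ into $N$ equal cells and draw independent uniform shifts $Z_1,\dots,Z_N$. On cell $j$, set $Z(x)=(Nx+Z_j)\bmod1$.

For every value of the shifts, $Z(X)$ is exactly uniform. Taking $g_0=\hat g+\delta$, $\theta_0=\theta$ and $f_0=\hat q+w-\theta_0g_0$ thus realizes each specification inside the class of Definition 4. If the $m$ covariates fall in distinct cells, then under random shifts the $Z(X_i)$ are i.i.d. uniform given the covariates. The two mixtures for the full data are therefore within total variation $1/4+m^2/N$, which is below $1/2$ for large $N$.

An estimator that is within $\rho<s|\mathbb E\theta^*|/2$ of the target with probability $3/4$ throughout the class would force this distance to be at least $1/2$. So the oracle risk is at least $s|\mathbb E\theta^*|/2$. ∎

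Taking $(\theta^*,\delta^*,w^*)=(1,0,0)$ gives
$$\mathfrak M_n^+(P)\ge\mathfrak M_n(P)\ge cn^{-1/2}.\tag{7}$$

### B.3 An accepted candidate is a hard instance

Return to (5). Let $\xi$ be independent and uniform on $[-h,h]$, so that $\delta^*+\xi\in4\mathcal B(h)$. Put $S'=S+\xi$ and $I_y=[y-h,y+h]$. Then $S'$ has density $Q(I_y)/(2h)$, and
$$\mu(y):=\mathbb E[W\mid S'=y]=D(I_y)/Q(I_y).$$

Let $\mathcal A=\{y:|y|\le6\ell,\ Q(I_y)\ge\lambda\}$. On $\mathcal A$, (2) and (6) give $D(I_y)^2\le C\lambda Q(I_y)$. Therefore
$$\mathbb E\mu(S')^2\mathbf 1\{S'\in\mathcal A\}=\int_{\mathcal A}\frac{D(I_y)^2}{2h\,Q(I_y)}\,dy\le\frac{C\ell\lambda}h.$$

Since $\|S'\|_{\psi_1}\le6$, we have $\Pr(S'\notin\mathcal A)\le2/n+6\ell\lambda/h$. By conditional Jensen and $\|W\|_{\psi_1}\le7$,
$$\mathbb E\mu(S')^2\mathbf 1\{S'\notin\mathcal A\}\le(14\ell)^2\Pr(S'\notin\mathcal A)+\mathbb EW^2\mathbf 1\{|W|>14\ell\}\le\frac{C\ell^3\lambda}h.$$

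Hence $\|\mu(S')\|_2^2\le C\ell^7/(nh)$. Lemma 11, applied to $(\theta^*,\delta^*+\xi,w^*)$, gives
$$|\mathbb E\theta^*|\le C\Big(1+\sqrt{m\ell^7/(nh)}\Big)\mathfrak M_m^+(P).$$
Take the supremum over accepted candidates. ∎

## C Proof of Theorem 5

**Part 1.** Let $\eta\sim N(0,\sigma^2)$; the norm bound implies $\sigma\le1$. Put $l=\log(en)$, $v^2=h^2/(4l)$ and $s=bh/(4l)$. Take $\theta^*=s$, $\delta^*\sim N(0,v^2)$ and $w^*=-s\sigma^2\delta^*/v^2$. Then $\mathbb E[W\mid S]=0$ and $\|W\|_4\le C$.

The event $F=\{|\delta^*|\le h\}$ has $\Pr(F^c)\le2/(en)^2$, and $|w^*|\le b$ on $F$. We apply Lemma 11 to the triple conditioned on $F$. With $\pi(S)=\Pr(F\mid S)$, its regression function is
$$\mu=\mathbb E[W\mathbf 1_F\mid S]/\pi=-\mathbb E[W\mathbf 1_{F^c}\mid S]/\pi,$$
and $\omega^2\Pr(F)=\mathbb E[\pi\mu^2]$.

On $\{\pi\ge\frac12\}$ we have $\pi\mu^2\le2\mathbb E[W^2\mathbf 1_{F^c}\mid S]$. The complement has probability at most $2\Pr(F^c)$, and there $\pi\mu^2\le\mathbb E[W^2\mid S]$. By Cauchy–Schwarz, $\omega^2\le C\Pr(F^c)^{1/2}\le C/n$. Thus $\mathfrak M_n(P)\ge cs$.

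**Part 2.** Both $G$ and $\Pi-1$ have $\psi_1$ norm at most $2$, so $\|\eta\|_{\psi_1}\le1$. Decreasing $h$ only shrinks the class, so we may assume $h\to0$. Let $\bar\eta=G+\Pi-1$ have density $f$. The likelihood ratio of a shift by $x$ is
$$L_x:=\frac{f(\bar\eta-x)}{f(\bar\eta)}=\mathbb E[e^{xG-x^2/2}\mid\bar\eta]=\sum_{j\ge0}\frac{x^j}{j!}H_j.$$
Here $H_j$ is the conditional expectation of the $j$-th Hermite polynomial of $G$, so $\|H_j\|_2\le\sqrt{j!}$.

The Poisson identity $\mathbb E[\Pi\varphi(\bar\eta)]=\mathbb E\varphi(\bar\eta+1)$ gives $\bar\eta=H_1+L_1-1$. Hence, for any $\kappa>0$, there are $k$ and $c_0,\dots,c_k$ with
$$\Big\|\bar\eta-\sum_{j\le k}c_jH_j/j!\Big\|_2\le\kappa.$$

Let $\xi$ be independent and uniform on $[-h,h]$. The moment matrix of $\xi/h$ is invertible. So there is a polynomial $\pi$ with $\mathbb E[\pi(\xi)\xi^j]=c_j$ for $j\le k$ and $|\pi(\xi)|\le Ch^{-k}$. We have
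$$\mathbb E[\bar\eta-\pi(\xi)\mid\bar\eta+\xi=y]=\frac{\mathbb E_\xi[(y-\xi-\pi(\xi))f(y-\xi)]}{\mathbb E_\xi f(y-\xi)}.$$

By Jensen's inequality the denominator, which is the density of $\bar\eta+\xi$, is at least $e^{-h^2/2}f(y)$. The $L^2$ norm of this conditional mean is therefore at most
$$e^{h^2/4}\,\big\|\mathbb E_\xi[(\bar\eta-\xi)L_\xi]-\mathbb E_\xi[\pi(\xi)L_\xi]\big\|_2.$$
The first term inside the norm tends to $\bar\eta$ in $L^2$, because $L_x\to1$ in $L^4$ as $x\to0$. The second equals $\sum_{j\le k}c_jH_j/j!+O(h)$ in $L^2$. The whole expression is thus at most $2\kappa$ for large $n$.

Apply Lemma 11 with $\theta^*=s$, $\delta^*=v\xi$ and $w^*=-sv\pi(\xi)$. Here $s$ is a small constant multiple of $h^{k+1}$, chosen so that $|w^*|\le h\le b$. We obtain $\mathfrak M_n(P)\ge cs/(1+2\kappa s\sqrt n)$ with $c$ universal. Since $s=n^{-o(1)}$, this gives $\liminf\sqrt n\,\mathfrak M_n(P)\ge c/(2\kappa)$. Let $\kappa\to0$. ∎

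## D Proof of Theorem 6

We use the notation (5) for an accepted candidate.

### D.1 Polynomial rates

**Lemma 12.** In either model, for every $\varphi\in C_c^\infty(\mathbb R)$, we have $|\mathbb EW\varphi(S)|\le C(\varphi,\alpha)\,n^{-1/2}$.

*Proof.* We have $\gamma\le C(\alpha)n^{-1/2}$. If a signed measure is bounded in absolute value by $y$ on intervals, its integral of $\varphi$ is bounded by $y\int|\varphi'|$. In the heterogeneous model the claim now follows from (6).

In the constant model $\|\eta\|_{\psi_1}$ may be infinite, so we argue directly. With $\varphi_1(y)=y\varphi(y)$,
$$(V-tR-u)\varphi(R+d)=U\varphi(R+d)+\theta^*\varphi_1(R+d)-(\theta^*d+u)\varphi(R+d).$$
For fixed $(d,u)$, Lemma 10 with $H=U$ and $H=1$ shows that the sample mean of this expression is within $C(1+|d|+|u|)n^{-1/2}$ of its expectation. Now average over $\Lambda$. The sample mean becomes $\int\varphi\,dD_n$, which is $O(n^{-1/2})$ by acceptance. The expectation becomes $\mathbb EW\varphi(S)$. ∎

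We seek $\varphi\in C_c^\infty$ with $\mathbb E\eta\varphi(\eta)=1$ and $\mathbb E\varphi^{(j)}(\eta)=0$ for all $j<k$. Suppose none exists. Then the functional $\varphi\mapsto\mathbb E\eta\varphi(\eta)$ is a linear combination of the other $k$ functionals. By smooth truncation, this relation extends to $\varphi(y)=e^{ivy}$.

The characteristic function $\chi$ of $P$ then solves $\chi'=\pi\chi$ for a polynomial $\pi$ of degree less than $k$. For $k=1$ this makes $P$ degenerate. For general $k$, Marcinkiewicz's theorem [12] states that a characteristic function equal to the exponential of a polynomial is Gaussian or degenerate. So $\varphi$ exists in parts 1 and 2, with $k=1$ in part 1.

Taylor's theorem gives, for all real $x$,
$$|\mathbb E\varphi(\eta+x)|\le C|x|^k,\qquad|\mathbb E\eta\varphi(\eta+x)-1|\le C|x|.$$
By independence, Lemma 12 and Hölder's inequality,
$$|\theta^*|(1-Ch)\le Cn^{-1/2}+C\,\mathbb E|w^*||\delta^*|^k\le C(n^{-1/2}+bh^k).$$
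This proves parts 1 and 2 for small $h$. For $h$ above a constant they follow from $\Delta_n\le2$ and $b\ge h$.

### D.2 No rate

**Lemma 13.** In the constant model, suppose that $M$ is entire. Let $\Omega\subseteq\{|z|\le\rho\}$ be a closed disc such that $M$ has a zero inside $\Omega$ and none on its boundary. Suppose that $|M_A|\ge c_0>0$ on $\Omega$ for all $A\in\mathcal B(h)$. Then $\Delta_n\le Cn^{-1/2}$. The constant depends only on $\alpha,\rho,c_0$, a lower bound on $\min_{\partial\Omega}|M|$, and an upper bound on $\mathbb Ee^{4(\rho+1)|\eta|}$.

*Proof.* For an interval $I$ with $x=\Pr(S\in I)$,
$$|\mathbb EW\mathbf 1\{S\in I\}|\le Cn^{-1/2}x^{1/4}.$$
For $x\ge1/n$ this follows from (6). For $x<1/n$ it follows from Hölder's bound $\|W\|_4x^{3/4}$.

Also, $\Pr(|S|>y)\le Ce^{-4(\rho+1)y}$. By Fubini's theorem,
$$\mathbb EWe^{zS}=\mathbb EW+z\int_0^\infty\big(e^{zy}\,\mathbb EW\mathbf 1\{S>y\}-e^{-zy}\,\mathbb EW\mathbf 1\{S<-y\}\big)\,dy.$$
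Hence $|\mathbb EWe^{zS}|\le Cn^{-1/2}$ on $\Omega$.

By independence, $M_{\delta^*}=M_\delta M_d$, so $|M_{\delta^*}|\ge c_0^2$ on $\Omega$. Moreover,
$$\frac{\mathbb EWe^{zS}}{M(z)M_{\delta^*}(z)}=\theta^*\frac{M'(z)}{M(z)}+\frac{\mathbb Ew^*e^{z\delta^*}}{M_{\delta^*}(z)}.$$
Integrate around $\partial\Omega$. The last term is analytic and contributes zero. The first term on the right contributes $2\pi i\theta^*$ times the number of zeros of $M$ in $\Omega$, which is at least one. Thus $|\theta^*|\le Cn^{-1/2}$. ∎

We use the following theorem of Eremenko and Fryntov [9, Thm. 2], which quantifies a theorem of Ostrovskii. *If $P$ is light-tailed and $M$ has no zero in $|\operatorname{Im}z|<\beta$, then $d_K\le c_1/(\sigma\beta)$ for a universal $c_1$.*

In particular, $M$ has a zero when $P$ is light-tailed and non-Gaussian. Choose a small disc $\Omega$ around it. For $A\in\mathcal B(h)$ and $|z|\le\rho$,
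$$|M_A(z)-1|\le\rho\,\mathbb E|A|e^{\rho|A|}\le\rho\sqrt h\,\big(\mathbb E|A|e^{2\rho|A|}\big)^{1/2}\le C(\rho)\sqrt h.$$
So Lemma 13 applies for all $h\le h_0(P)$.

Now let $r=\infty$. For $|A|\le h$ and $|\operatorname{Im}z|<\pi/(2h)$,
$$\operatorname{Re}M_A(z)\ge e^{-h|\operatorname{Re}z|}\cos(h\operatorname{Im}z)>0.\tag{8}$$
With $h_0=\sigma d_K/c_1$, the cited theorem gives a zero in $|\operatorname{Im}z|<\pi/(2h_0)$. Take $\Omega$ inside this strip and apply Lemma 13. ∎

## E Proof of Theorem 7

We need a sharp bound on the distance from the real axis to the zeros of $M$. The reflection argument below comes from [14, 9]. We apply it across the whole zero-free strip, which yields the exact constant.

**Lemma 14.** If $|\eta|\le L$ and $M$ has no zero in $|\operatorname{Im}z|<\beta$, then $\operatorname{Var}\eta\le\pi L/(2\beta)$.

*Proof.* The function $v=\log|M|$ is subharmonic on $\mathbb C$ and harmonic in the strip. It satisfies $v(x+iy)\le v(x)$ and $0\le v(x)\le L|x|$.

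Fix $0<y_0<\beta$. Apply Harnack's inequality to $L(|x|+\beta)-v$ on the disc of radius $\beta$ about $x$. This gives $v(x+iy)\ge-C(1+|x|)$ for $|y|\le y_0$. The function
$$v\big(x+i(2y_0-y)\big)-v(x+iy)$$
is subharmonic on $0<y<y_0$, nonpositive on both boundary lines, and at most $C(1+|x|)$. By the Phragmén–Lindelöf principle it is nonpositive. Letting $y\uparrow y_0$ gives $\partial_yv(x+iy_0)\le0$. Therefore
$$\operatorname{Im}(M'/M)=-\partial_yv\ge0\qquad\text{on }0<\operatorname{Im}z<\beta.$$

The map $\zeta=\tanh(\pi z/(2\beta))$ sends this region conformally onto the upper half-plane, and sends $\mathbb R$ onto $(-1,1)$. So $F(\zeta)=M'(z)/M(z)$ has nonnegative imaginary part on the upper half-plane and is real and analytic on $(-1,1)$. Also $F(0)=0$ and $F'(0)=2\beta\operatorname{Var}\eta/\pi$.

By the Nevanlinna representation [2, §V.4], such a function has the form
$$F(\zeta)=F'(0)\int\frac{\zeta}{1-y\zeta}\,d\nu(y)$$
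for a probability measure $\nu$ on $[-1,1]$. On $(-1,1)$, $F$ is the mean of an exponential tilt of $P$, so $|F|\le L$. For $0<\zeta<1$,
$$2L\ge F(\zeta)-F(-\zeta)=F'(0)\int\frac{2\zeta}{1-y^2\zeta^2}\,d\nu(y)\ge2\zeta F'(0).$$
Let $\zeta\uparrow1$. ∎

**Part 1.** Since $h<\sigma^2/L$, Lemma 14 shows that every $P\in\mathcal P$ has a zero of $M$ in $|\operatorname{Im}z|<\pi/(2h)$. Choose a closed disc around it, inside this strip and with no zero on its boundary. By (8), Lemma 13 applies.

It remains to make the constant uniform. The set $\mathcal P$ is weakly compact, and weak convergence in $\mathcal P$ implies locally uniform convergence of $M$. By Rouché's theorem, the disc chosen for $P$ works on a neighborhood of $P$, with $\min_{\partial\Omega}|M|$ bounded below. A finite subcover gives one constant for all of $\mathcal P$.

**Part 2.** Let $k=\lfloor L^2/\sigma^2\rfloor$. Let $\xi_0,\dots,\xi_k$ be independent and uniform on $\{\pm\sigma/\sqrt k\}$. The sum $\eta=\xi_1+\dots+\xi_k$ has variance $\sigma^2$ and is bounded by $\sigma\sqrt k\le L$, so its law is in $\mathcal P$.

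Take $\theta^*=1$, $\delta^*=\xi_0$ and $w^*=-k\xi_0$. Then $|\delta^*|\le h$ and $|w^*|\le\frac12$. By exchangeability, $\mathbb E[\eta-k\xi_0\mid\eta+\xi_0]=0$. Lemma 11 with $\omega=0$ completes the proof. ∎

## F Proof of Theorem 8

**Upper bounds.** Let $k_1\ge1$. Suppose that the functionals
$$\varphi\mapsto\mathbb E\varphi^{(j)}(\eta)\quad(j<k_0),\qquad\varphi\mapsto\mathbb E\eta\varphi^{(j)}(\eta)\quad(j<k_1)$$
are linearly independent on $C_c^\infty$. Choose $\varphi$ with $\mathbb E\eta\varphi(\eta)=1$ and all the others zero. Taylor's theorem gives
$$|\mathbb E\varphi(\eta+x)|\le C|x|^{k_0},\qquad|\mathbb E\eta\varphi(\eta+x)-1|\le C|x|^{k_1}.$$
By Lemma 12,
$$|\mathbb E\theta^*|\le C(n^{-1/2}+h^{k_1}+bh^{k_0}).\tag{9}$$

A linear dependence extends to imaginary exponentials, as in Appendix D.1. It gives $\tilde AM=\tilde BM'$ on the imaginary axis, and hence on $|\operatorname{Re}z|<1$, for polynomials with $\deg\tilde A<k_0$ and $\deg\tilde B<k_1$. Both polynomials are nonzero, because neither $M$ nor $M'$ vanishes identically.

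In part 1 no such relation exists, and (9) with $k_0=k_1=k$ proves the claim.

In part 2, coprimality forces $\deg\tilde A\ge\deg A$ and $\deg\tilde B\ge\deg B$. The functionals are therefore independent if $k_0\le\deg A$ or $k_1\le\deg B$. Taking $(k_0,k_1)=(\deg A,\deg A+1)$ gives bias $O(bh^{\deg A})$, since $h\le b$. Taking $k_0=k_1=\deg B$ gives bias $O(h^{\deg B})$; when $\deg B=0$ this bound is trivial.

**Lower bound.** Take $A,B$ real with $B(0)=1$. Let $\kappa$ be a smooth probability density supported in $(-1,1)$, and put $\kappa_h(x)=\kappa(x/h)/h$. Let $\delta^*$ be uniform on $[-h,h]$. With $\partial$ denoting differentiation, set
$$\theta^*=2hs\,[B(-\partial)\kappa_h](\delta^*),\qquad w^*=-2hs\,[A(-\partial)\kappa_h](\delta^*).$$
Then $\mathbb E\theta^*=s$, $|\theta^*|\le Csh^{-\deg B}$ and $|w^*|\le Csh^{-\deg A}$. The triple is admissible in Lemma 11 when $s=c\min\{h^{\deg B},bh^{\deg A}\}$.

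For imaginary $z$, integration by parts gives
$$\mathbb EWe^{zS}=s\big(B(z)M'(z)-A(z)M(z)\big)\int e^{zx}\kappa_h(x)\,dx=0.$$
By uniqueness of Fourier transforms, $\mathbb E[W\mid S]=0$. Lemma 11 gives $\mathfrak M_n(P)\ge cs$. Combining this with (7) completes the proof. ∎

## G Proof of Corollary 4

If $h\ge n^{-\nu}$, use Theorem 3 with $m=n$, since $\ell^{7/2}h^{-1/2}\le Cn^\nu$.

If $h<n^{-\nu}$, choose an integer $k\ge1/(2\nu)$, so that $h^k\le n^{-1/2}$. In the cases covered by Theorems 6.2 and 8.1 we then have $\Delta_n\le Cn^{-1/2}$, and (7) applies. Two cases remain. For Gaussian noise in the constant model, combine Theorem 6.1 with Theorem 5.1 and (7). For rational $M'/M$ in the heterogeneous model, use Theorem 8.2. ∎
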